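\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{Extremal $t$ processes: One extremal coefficient determines the elliptical domain of attraction, up to finitely many exceptional values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An elliptical process is attracted by an extremal $t$ process if one of its finite-dimensional distributions lies in a max-domain of attraction with asymptotic dependence (Opitz (2013)). We replace this hypothesis by the existence of a single limit, the extremal coefficient of one set of $d$ sites. Any value of this coefficient below $d$, apart from finitely many, forces regular variation and attraction of the whole process by an extremal $t$ process, whose degree of freedom may be zero. The exceptional values depend only on the correlation matrix of the sites, and we characterize them exactly. There are none for $d\leq 3$. They do occur in every sufficiently large dimension, and at such a value the coefficient can exist although no pair of sites has a tail dependence coefficient. We also list all max-stable attractors of elliptical processes, with a necessary and sufficient condition for each.
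\end{abstract}

\end{frontmatter}

\section{Introduction}

\cite{opitz2013} gives a spectral construction of the extremal $t$ process and identifies it as the limit of maxima of asymptotically dependent elliptical processes. His Theorem 3.1 requires that a margin be regularly varying, or that a finite-dimensional distribution belong to a multivariate max-domain of attraction (MDA) with asymptotic dependence. Later work treats threshold exceedances (\cite{thibaud2015}), triangular arrays (\cite{hashorva2013}) and general random scale constructions (\cite{engelke2019}), again starting from a regularity assumption on the tails.

The closest results without such an assumption concern pairs. Theorem 4.3 of \cite{hult2002} states that an elliptical vector is regularly varying if and only if its bivariate margins have positive tail dependence coefficients, and \cite{schmidt2002} deduces $O$-regular variation from bivariate tail dependence. Beyond pairs, the usual summary of extremal dependence is the extremal coefficient (\cite{schlather2003}), the limiting ratio between the tail of the maximum over $d$ sites and the tail at one site. Its existence is much weaker than an MDA condition, since it involves only the diagonal of one copula and says nothing about the margins.

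We determine exactly when this one limit suffices. For every $d$ and every correlation matrix, it implies attraction by an extremal $t$ process unless it equals $d$ or belongs to a finite exceptional set. This set is empty for $d\leq 3$. For $d=2$ we thus recover the statement of \cite{hult2002}, in which slowly varying tails have to be admitted. For all large $d$, the exceptional set is non-empty for some correlation matrices, and each exceptional value is attained by a Gaussian scale mixture that has no bivariate tail dependence coefficients at all. The general case therefore cannot be reduced to pairs.

Deducing regular variation from the convergence of a ratio is a Mercerian problem; see \cite{jordan1974}, \cite{drasin1976}, Chapter 5 of \cite{bingham1987} and \cite{bingham1999}. The role of zeros of a Mellin transform on a vertical line is familiar from this literature and from \cite{jacobsen2009}, from whom we also take the use of subsequential limits and of log-periodic counterexamples. The main work here is to show that, for elliptical maxima, such zeros occur for only finitely many tail indices, and that they do occur.

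Section 2 sets up the problem and defines the exceptional set. Section 3 contains the results and their proofs, and Section 4 comments on them.

Vectors are printed in bold and compared componentwise. For complex $\zeta$, including $\zeta=0$, the power $(x^+)^\zeta$ means $x^\zeta$ if $x>0$ and $0$ otherwise. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\Fb\in\mathrm{RV}_\alpha$ if $\Fb>0$ and $\Fb(\lambda x)/\Fb(x)\to\lambda^{-\alpha}$ as $x\to\infty$ for all $\lambda>0$, and we allow $\alpha=0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Extreme value theory for elliptical processes}

\subsection{Elliptical processes}
Let $S$ be a set of at least two sites. Let $\mathrm{Cov}^*$ be a correlation function on $S$ such that the matrix $\Sigma=(\rho_{jk})$ of any set $I=\{s_1,\dots,s_d\}$ of distinct sites is non-singular. Throughout, $\mathbf{X}=\{X(s),s\in S\}$ is an \emph{elliptical process}: for each such $I$,
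\[
(X(s_1),\dots,X(s_d))^T\overset{d}{=}R_d\mathbf{Y},\qquad \mathbf{Y}=A\mathbf{U},\qquad AA^T=\Sigma,
\]
where $\mathbf{U}$ is uniform on the unit sphere of $\RR^d$, and $R_d\geq0$ is independent of $\mathbf{U}$ and not almost surely zero. Location and scale functions have been removed, which does not affect the dependence structure. All $X(s)$ have the same survival function $\Fb$. If $x^*\in(0,\infty]$ is its upper endpoint, then $\Fb$ is continuous on $(0,\infty)$ and strictly decreasing on $(0,x^*)$.

\subsection{Domain of attraction and extremal coefficients}
For large $t$, define $q(t)$ by $\Fb(q(t))=1/t$. Let $\mathbf{Z}$ be a max-stable process with unit Fr\'echet margins and dependence functions $M_I(\mathbf{z})=-\log\PP(Z(s_j)\leq z_j,\ j=1,\dots,d)$. We say that $\mathbf{X}$ \emph{has the attractor} $\mathbf{Z}$ if, for all $I$ and all $\mathbf{z}>\mathbf{0}$,
\begin{equation}\label{eq:attr}
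t\,\PP\big(X(s_j)>q(tz_j)\text{ for some }j\big)\to M_I(\mathbf{z})\qquad(t\to\infty).
\end{equation}
This is finite-dimensional convergence of the maxima of independent copies of $\mathbf{X}$ after standardization of the margins. The MDA condition with linear normalization amounts to \eqref{eq:attr} together with a univariate MDA condition (\cite{dehaan2006}, Chapter 6). Put
\[
\theta_I(x)=\frac{\PP\big(\max_{s\in I}X(s)>x\big)}{\Fb(x)}\in[1,d]\qquad(0<x<x^*).
\]
The \emph{extremal coefficient} of $I$ is the limit of $\theta_I(x)$ as $x\uparrow x^*$, if it exists. Its existence is the convergence in \eqref{eq:attr} at the single point $\mathbf{z}=\mathbf{1}$. For a pair, it equals two minus the tail dependence coefficient.

\subsection{The extremal $t$ process}
Let $\mathbf{W},\mathbf{W}^{(1)},\mathbf{W}^{(2)},\dots$ be independent standard Gaussian processes with correlation function $\mathrm{Cov}^*$, and write $W_j=W(s_j)$. For $\re\zeta>-1$ set
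\[
m_\zeta=\EE(W_1^+)^\zeta=\pi^{-1/2}\,2^{\zeta/2-1}\,\Gamma\big((\zeta+1)/2\big)\neq0 .
\]
With an independent Poisson process $\{V_i\}$ of intensity $v^{-2}\dd v$ on $(0,\infty)$, define
\begin{equation}\label{eq:Z}
Z_\alpha(s)=m_\alpha^{-1}\max_{i\geq1}V_i\,\big(W^{(i)}(s)^+\big)^\alpha\qquad(\alpha\geq0).
\end{equation}
By \cite{schlather2002}, $\mathbf{Z}_\alpha$ is max-stable with $M_I(\mathbf{z})=m_\alpha^{-1}\EE\max_j z_j^{-1}(W_j^+)^\alpha$. For $\alpha>0$, this is the representation of \cite{opitz2013} for the extremal $t$ process, whose finite-dimensional laws go back to \cite{nikoloulopoulos2009}. We keep the name for $\alpha=0$. The extremal coefficient of $\mathbf{Z}_\alpha$ is the value at $\zeta=\alpha$ of the analytic function
\[
\Theta_\Sigma(\zeta)=m_\zeta^{-1}\,\EE(W_{\max}^+)^\zeta,\qquad W_{\max}=\max_{j\leq d}W_j,\qquad \re\zeta>-1 .
\]

\begin{definition}[Exceptional indices]
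For a non-singular $d\times d$ correlation matrix $\Sigma$ with $d\geq2$, let
\[
\mathcal{E}(\Sigma)=\big\{\alpha>0:\ \Theta_\Sigma(\alpha+\ii\tau)=\Theta_\Sigma(\alpha)\text{ for some real }\tau\neq0\big\}.
\]
\end{definition}

\subsection{Tails as convolutions}
Fix $I$ with $d\geq2$ and put $H(y)=\PP(R_d>e^y)$. On the event $\{Y_j>0\}$, the variable $-\log Y_j$ has the defective density
\[
p(u)=c_d\,e^{-u}(1-e^{-2u})^{(d-3)/2}\qquad(u>0).
\]
Let $\mathbf{a}_j^T$ be the rows of $A$. Given $Y_j=e^{-u}$, we have $\mathbf{U}=e^{-u}\mathbf{a}_j+(1-e^{-2u})^{1/2}\mathbf{U}_j$, with $\mathbf{U}_j$ uniform on the unit sphere of $\mathbf{a}_j^\perp$. The conditional probabilities that $Y_j$ is the largest component therefore add up to
\[
w(u)=\sum_{j=1}^d\PP\Big(\mathbf{a}_k^T\mathbf{U}_j\leq(1-\rho_{jk})(e^{2u}-1)^{-1/2}\text{ for all }k\neq j\Big).
\]
The function $w$ is non-increasing. It equals $d$ on $(0,u_0)$ and is smaller than $d$ on $(u_0,\infty)$, where
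\[
e^{2u_0}=2/(1+\rho_{\max}),\qquad\rho_{\max}=\max_{j\neq k}\rho_{jk}.
\]
Ties among the $Y_j$ have probability zero, so
\begin{equation}\label{eq:conv}
\begin{aligned}
\Fb(e^y)&=\int_0^\infty H(y+u)p(u)\dd u,\\
\PP\Big(\max_{s\in I}X(s)>e^y\Big)&=\int_0^\infty H(y+u)w(u)p(u)\dd u .
\end{aligned}
\end{equation}
Let $\hat p(\zeta)=\int_0^\infty e^{-\zeta u}p(u)\dd u=\EE(Y_1^+)^\zeta$. The vector $(W_1,\dots,W_d)^T$ is distributed as $\mathbf{Y}$ times an independent chi variable. Hence $\hat p(\zeta)$ is a factor of $m_\zeta$, so that $\hat p(\zeta)\neq0$, and
\begin{equation}\label{eq:Theta}
\Theta_\Sigma(\zeta)=\hat p(\zeta)^{-1}\int_0^\infty e^{-\zeta u}w(u)p(u)\dd u .
\end{equation}
For real $\alpha\geq0$, the derivative $\Theta_\Sigma'(\alpha)$ is minus the covariance of $u$ and $w(u)$ under the density $e^{-\alpha u}p(u)/\hat p(\alpha)$, and is thus positive. This density concentrates at $0$ as $\alpha\to\infty$. So $\Theta_\Sigma$ is an increasing bijection from $[0,\infty)$ onto $[\Theta_\Sigma(0),d)$.

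We use the theorem of \cite{wiener1932} in the following form. If $K\in L^1(\RR)$ has a Fourier transform without real zeros, and a bounded measurable $\psi$ satisfies $\int\psi(y+u)K(u)\dd u=0$ for all $y$, then $\psi=0$ almost everywhere.

\section{Main results}

We begin with the direct implication. For $\alpha>0$ it is due to \cite{opitz2013}, building on \cite{hult2002} and \cite{hashorva2006}. The short proof below also covers $\alpha=0$.

\begin{lemma}[Regularly varying margins]\label{lem:direct}
If $\Fb\in\mathrm{RV}_\alpha$ with $\alpha\geq0$, then $\mathbf{X}$ has the attractor $\mathbf{Z}_\alpha$. In particular, $\theta_I(x)\to\Theta_\Sigma(\alpha)$ for every $I$.
\end{lemma}

\begin{proof}
Fix $I$ with $d\geq2$ and let $y_n\to\infty$. By \eqref{eq:conv}, $H(y+1)\leq C\Fb(e^y)$. By Helly's theorem, a subsequence of the functions $H(y_n+\cdot)/\Fb(e^{y_n})$ converges to a non-increasing function $h$ at its continuity points, and $e^{\alpha y}h(y)$ is bounded on $\RR$. Dominated convergence gives $\int_0^\infty h(y+u)p(u)\dd u=e^{-\alpha y}$. We apply Wiener's theorem to $e^{\alpha y}h(y)-1/\hat p(\alpha)$ and the kernel $e^{-\alpha u}p(u)$. Together with monotonicity, it yields $h(y)=e^{-\alpha y}/\hat p(\alpha)$ for all $y$. Therefore
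\[
\PP(R_d>x/v)/\Fb(x)\to v^\alpha/\hat p(\alpha)\qquad(x\to\infty,\ v>0),
\]
and this ratio is bounded uniformly in $v\leq1$ for large $x$. Given $\mathbf{Y}$, the events $\{R_dY_j>q(tz_j)\}$ are nested. The left side of \eqref{eq:attr} thus equals
\[
\EE\max_j\frac{\PP(R_dY_j>q(tz_j)\mid\mathbf{Y})}{z_j\,\Fb(q(tz_j))}\ \longrightarrow\ \EE\max_j\frac{(Y_j^+)^\alpha}{z_j\,\hat p(\alpha)}=\EE\max_j\frac{(W_j^+)^\alpha}{z_j\,m_\alpha}.\qedhere
\]
\end{proof}

The next two theorems form our main result. The first gives the converse outside $\mathcal{E}(\Sigma)$, and the second shows that $\mathcal{E}(\Sigma)$ is finite.

\begin{theorem}[Domain of attraction from one coefficient]\label{thm:main}
Let $\mathbf{X}$ be an elliptical process. Suppose that one set $I$ of $d\geq2$ sites, with correlation matrix $\Sigma$, satisfies $\theta_I(x)\to\theta<d$ as $x\uparrow x^*$. Then $x^*=\infty$, and $\theta=\Theta_\Sigma(\alpha)$ for a unique $\alpha\in[0,\infty)$. Moreover:
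\begin{itemize}
\item[(a)] There is a constant $C$ such that, for all $\lambda>0$,
\[
C^{-1}\lambda^{-\alpha}\leq\liminf_{x\to\infty}\frac{\Fb(\lambda x)}{\Fb(x)}\leq\limsup_{x\to\infty}\frac{\Fb(\lambda x)}{\Fb(x)}\leq C\lambda^{-\alpha}.
\]
\item[(b)] If $\alpha\notin\mathcal{E}(\Sigma)$, then $\Fb\in\mathrm{RV}_\alpha$ and $\mathbf{X}$ has the attractor $\mathbf{Z}_\alpha$. If in addition $\alpha>0$, then $\mathbf{X}$ is in the MDA of $\mathbf{Z}_\alpha^{1/\alpha}$, with scaling $q(n)$ and no centering.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a limit equation.} If $x^*<\infty$, then $H$ vanishes on $[\log x^*,\infty)$, and \eqref{eq:conv} gives $\theta_I(x)=d$ for $x>x^*e^{-u_0}$. Hence $x^*=\infty$. For large $y$,
\[
\frac{d-\theta}{2}\,\Fb(e^y)\leq\int_{u_0}^\infty H(y+u)(d-w(u))p(u)\dd u\leq d\,H(y+u_0).
\]
Since $\Fb(e^y)\geq cH(y+u_0/2)$, we obtain $H(y+u_0)\geq cH(y+u_0/2)$. Thus, for each real $v$, the ratio $H(y+v)/H(y)$ stays bounded away from $0$ and $\infty$ as $y\to\infty$. It also follows that
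\begin{equation}\label{eq:comp}
cH(y)\leq\Fb(e^y)\leq H(y)\qquad\text{for large }y .
\end{equation}
Let $y_n\to\infty$. Along a subsequence, $H(y_n+\cdot)/H(y_n)$ converges to a non-increasing $h:\RR\to(0,\infty)$ at its continuity points, and $h(0-)\geq1\geq h(0+)$. Put $k=(w-\theta)p$. By \eqref{eq:conv} and the hypothesis, $\int_0^\infty H(y+u)k(u)\dd u=o(H(y))$. Dominated convergence gives
\begin{equation}\label{eq:limit}
\int_0^\infty h(y+u)k(u)\dd u=0\qquad(y\in\RR).
\end{equation}

\emph{Step 2: the index.} We have $k>0$ on $(0,u_0)$ and $h>0$, so \eqref{eq:limit} forces $k$ to take negative values. As $w$ is monotone, there is a finite $u_1\geq u_0$ with $k\geq0$ on $(0,u_1)$ and $k\leq0$ on $(u_1,\infty)$. By \eqref{eq:Theta} and \eqref{eq:limit},
\[
\int_0^\infty\big(h(y+u)-h(y+u_1)\big)k(u)\dd u=h(y+u_1)\,\hat p(0)\,\big(\theta-\Theta_\Sigma(0)\big).
\]
The integrand is non-negative. Hence $\theta\geq\Theta_\Sigma(0)$, and $\theta=\Theta_\Sigma(\alpha)$ for a unique $\alpha\geq0$. If $\alpha=0$, the integrand vanishes almost everywhere. In that case $h$ is constant on every interval $(y,y+u_0)$, so $h\equiv1$.

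\emph{Step 3: a positive kernel.} Let $\psi(y)=e^{\alpha y}h(y)$. Let $K(u)=\int_0^ue^{-\alpha v}k(v)\dd v$ for $u>0$, and $K(u)=0$ otherwise. The choice of $\alpha$ means that $K(\infty)=0$. Since $k$ changes sign only once, $K\geq0$. Also $K>0$ on $(0,u_0)$, and $K(u)=O(e^{-(\alpha+1)u})$ as $u\to\infty$.

Equation \eqref{eq:limit} reads $\int\psi(v)K'(v-y)\dd v=0$. We integrate it over $y$ in a bounded interval. Fubini's theorem applies because $\psi(y+u)|K'(u)|\leq\psi(y)|k(u)|$, and we find that
\begin{equation}\label{eq:const}
\int_0^\infty\psi(y+u)K(u)\dd u=\int_0^\infty\psi(u)K(u)\dd u\leq\int_0^\infty e^{\alpha u}K(u)\dd u<\infty
\end{equation}
for all $y\in\RR$. For $0<u<u_0$ we have $\psi(y+u)\geq e^{-\alpha u_0}\psi(y+u_0)$. So \eqref{eq:const} implies $\psi\leq C$ on $\RR$, where $C$ does not depend on the sequence $(y_n)$. Consequently
\[
\limsup_{y\to\infty}H(y+v)/H(y)\leq Ce^{-\alpha v}\qquad(v\in\RR).
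\]
Using this for $v=\pm\log\lambda$, together with \eqref{eq:comp}, proves (a).

\emph{Step 4: regular variation.} Let $\alpha>0$ and $\alpha\notin\mathcal{E}(\Sigma)$. We have $\int K>0$, and for $\tau\neq0$ integration by parts gives
\[
\int_0^\infty e^{-\ii\tau u}K(u)\dd u=\frac{\hat p(\alpha+\ii\tau)}{\ii\tau}\big(\Theta_\Sigma(\alpha+\ii\tau)-\Theta_\Sigma(\alpha)\big)\neq0 .
\]
By \eqref{eq:const} and Wiener's theorem, $\psi$ is almost everywhere constant. Monotonicity and the normalization of $h$ give $h(y)=e^{-\alpha y}$ for all $y$. By Step 2, the same holds for $\alpha=0$. Since $(y_n)$ was arbitrary, $H(y+v)/H(y)\to e^{-\alpha v}$ for all $v$. Dominated convergence in \eqref{eq:conv} yields $\Fb(e^y)\sim\hat p(\alpha)H(y)$, so $\Fb\in\mathrm{RV}_\alpha$ and Lemma \ref{lem:direct} applies. For $\alpha>0$ we have $q(nz)/q(n)\to z^{1/\alpha}$, which turns \eqref{eq:attr} into the stated MDA condition.
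\end{proof}

To study $\mathcal{E}(\Sigma)$, we write $d-\Theta_\Sigma$ as the Laplace transform of a signed density. This rests on a dimension reduction for normal probabilities in the spirit of \cite{plackett1954}. For $a>0$, put $\gamma(t,a)=(2\pi t)^{-1}(t-a)^{-1/2}$ if $t>a$, and $\gamma(t,a)=0$ otherwise.

\begin{lemma}[Dilated Gaussian orthants]\label{lem:orthant}
Let $\mathbf{G}$ be a centered non-singular Gaussian vector in $\RR^n$, let $\mathbf{b}\in\RR^n$, and let $Q(r)=\PP(\mathbf{G}\leq r\mathbf{b})$, with $Q\equiv1$ if $n=0$. Then
\begin{equation}\label{eq:Q}
Q(r)=Q(\infty)-\int_0^\infty e^{-tr^2/2}g(t)\dd t\qquad(r\geq0),
\end{equation}
where $g$ is real, vanishes near $0$, and satisfies $\int(1+t)^\eta|g(t)|\dd t<\infty$ for all $\eta<1/2$. If $\mathbf{G}$ has unit variances and correlations $\sigma_{lk}$, then
\begin{equation}\label{eq:rec}
g(t)=\sum_{k:\,b_k\neq0}b_k\Big(Q_k(\infty)\,\gamma(t,b_k^2)-\int_0^\infty\gamma(t,b_k^2+t')\,g_k(t')\dd t'\Big),
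\end{equation}
where $g_k$ corresponds, as in \eqref{eq:Q}, to
\[
Q_k(r)=\PP\big(G_l-\sigma_{lk}G_k\leq r(b_l-\sigma_{lk}b_k)\text{ for all }l\neq k\big).
\]
\end{lemma}

\begin{proof}
We use induction on $n$, starting from $g=0$ for $n=0$. After rescaling we may assume unit variances. Conditioning on $G_k$ gives $Q'(r)=\sum_kb_k\varphi(rb_k)Q_k(r)$. We also have
\[
\int_r^\infty(2\pi)^{-1/2}e^{-av^2/2}\dd v=\int_0^\infty e^{-tr^2/2}\gamma(t,a)\dd t\qquad(r\geq0),
\]
a form of the formula of \cite{craig1991}. Indeed, both sides vanish at $r=\infty$ and have the same derivative for $r>0$. Insert the representation \eqref{eq:Q} of $Q_k$ into $Q'$ and integrate over $(r,\infty)$. This gives \eqref{eq:Q} for $Q$, with $g$ as in \eqref{eq:rec}. By scaling, $\int t^\eta\gamma(t,a)\dd t=C_\eta a^{\eta-1/2}$ for $\eta<1/2$, which is bounded for $a\geq b_k^2>0$. This proves the integrability claim and justifies the use of Fubini's theorem. Finally, $g$ vanishes below the smallest non-zero $b_k^2$.
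\end{proof}

\begin{theorem}[Finitely many exceptions]\label{thm:finite}
For every non-singular $d\times d$ correlation matrix $\Sigma$, the set $\mathcal{E}(\Sigma)$ is finite. It is empty if $d\leq3$.
\end{theorem}

\begin{proof}
\emph{Step 1: a Laplace representation.} For $k\neq j$ let
\[
G^{(j)}_k=\frac{W_k-\rho_{jk}W_j}{(1-\rho_{jk}^2)^{1/2}},\qquad b_{jk}=\Big(\frac{1-\rho_{jk}}{1+\rho_{jk}}\Big)^{1/2}>0 .
\]
The vector $\mathbf{G}^{(j)}$ is independent of $W_j$, and $W_j=W_{\max}$ exactly when $G^{(j)}_k\leq W_jb_{jk}$ for all $k\neq j$. Apply Lemma \ref{lem:orthant} to $\mathbf{G}^{(j)}$ and $(b_{jk})_{k\neq j}$, and mark the resulting functions by the superscript $(j)$. Note that $Q^{(j)}(\infty)=1$. With $g=\sum_jg^{(j)}$, the function
\[
D(r)=\sum_j\big(1-Q^{(j)}(r)\big)=\int_0^\infty e^{-tr^2/2}g(t)\dd t
\]
is positive and non-increasing. Put $f=d-\Theta_\Sigma$ and $\mu(u)=2e^ug(e^{2u}-1)$. For $\re\zeta>-1$,
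\begin{equation}\label{eq:f}
\begin{aligned}
f(\zeta)&=m_\zeta^{-1}\int_0^\infty r^\zeta\varphi(r)D(r)\dd r\\
&=\int_0^\infty(1+t)^{-(\zeta+1)/2}g(t)\dd t=\int_0^\infty e^{-\zeta u}\mu(u)\dd u .
\end{aligned}
\end{equation}
The second line continues $f$ analytically to $\Omega=\{\re\zeta>-2\}$. We need three properties.
\begin{itemize}
\item[(P1)] $\mu=0$ on $(0,u_0)$, and $\mu\geq c>0$ on some interval $(u_0,u_2)$.
\item[(P2)] There is $\kappa>0$ such that $\tilde\mu(u)=\mu(u)-2\kappa e^{-2u}$ satisfies
\[
\int_0^\infty(1+u)e^{2u}|\tilde\mu(u)|\dd u<\infty .
\]
\item[(P3)] $f(\alpha)>0$ for all real $\alpha>-2$.
\end{itemize}

For (P1), let $t_0=\min b_{jk}^2=e^{2u_0}-1$, and choose $\delta>0$ such that all $g^{(j)}_k$ vanish on $(0,\delta)$. By \eqref{eq:rec},
\[
g(t)=\sum_{j\neq k}b_{jk}\,Q^{(j)}_k(\infty)\,\gamma(t,b_{jk}^2)\qquad(t<t_0+\delta).
\]
All terms are non-negative and vanish for $t<t_0$. If $b_{jk}^2=t_0$, then $b_{jl}\geq b_{jk}>\sigma_{lk}b_{jk}$ for all $l\neq j,k$, where $\sigma_{lk}<1$ are the correlations of $\mathbf{G}^{(j)}$. Hence $Q^{(j)}_k(\infty)=1$ for this pair, and (P1) follows.

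For (P2), scaling gives
\[
\int_0^\infty t^{3/4}\big|\gamma(t,a)-(2\pi)^{-1}t^{-3/2}\big|\dd t=Ca^{1/4}\qquad(a>0),
\]
with $C<\infty$. Each $|g^{(j)}_k|$ has a finite moment of order $1/4$, and $Q^{(j)}_k(\infty)-\int g^{(j)}_k=Q^{(j)}_k(0)>0$. So \eqref{eq:rec} implies
\[
\int_0^\infty t^{3/4}\big|g(t)-\kappa t^{-3/2}\big|\dd t<\infty,\qquad\kappa=\frac1{2\pi}\sum_{j\neq k}b_{jk}\,Q^{(j)}_k(0)>0 .
\]
Under the substitution $1+t=e^{2u}$ we have $e^{2u}\tilde\mu(u)\dd u=(1+t)^{1/2}\big(g(t)-\kappa(1+t)^{-3/2}\big)\dd t$ and $1+u\leq C(1+t)^{1/4}$. This gives (P2).

For $\alpha>-1$, (P3) follows from the first line of \eqref{eq:f}, and $f(-1)=D(0)>0$. For $-2<\alpha<-1$, put $\eta=-(\alpha+1)/2\in(0,1/2)$ and integrate the identity
\[
(1+t)^\eta=1+\frac{\eta}{\Gamma(1-\eta)}\int_0^\infty(1-e^{-tv})e^{-v}v^{-1-\eta}\dd v
\]
against $g$. We obtain
\[
f(\alpha)=D(0)+\frac{\eta}{\Gamma(1-\eta)}\int_0^\infty\big(D(0)-D(\sqrt{2v})\big)e^{-v}v^{-1-\eta}\dd v\geq D(0)>0 .
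\]

\emph{Step 2: two or three sites.} From \eqref{eq:f},
\begin{equation}\label{eq:cos}
f(\alpha)-\re f(\alpha+\ii\tau)=\int_0^\infty(1-\cos\tau u)\,e^{-\alpha u}\mu(u)\dd u .
\end{equation}
In view of (P1), it suffices to show that $g\geq0$ almost everywhere. For $d=2$ this is clear from \eqref{eq:rec}. For $d=3$, write the bivariate vector $\mathbf{G}^{(j)}$ in polar form as $\varrho\,\mathbf{B}$, with $\varrho$ independent of $\mathbf{B}$ and $\PP(\varrho>r)=e^{-r^2/2}$. With $\ell=\max_kB_k/b_{jk}$,
\[
1-Q^{(j)}(r)=\EE\big[\exp\big(-r^2/(2\ell^2)\big);\ \ell>0\big].
\]
By uniqueness of Laplace transforms, $g^{(j)}\geq0$ almost everywhere.

\emph{Step 3: compactness.} For general $d$, consider
\[
\mathcal{N}=\{\zeta\in\Omega\setminus\RR:\ f(\zeta)=f(\re\zeta)\}.
\]
We will prove that $\mathcal{N}$ is finite. In this step we show that it lies in a compact subset of $\Omega$. Let $\zeta=\alpha+\ii\tau$ with $\tau\neq0$.

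First fix $u'\in(u_0,u_2)$. The integral $\int_{u_0}^{u'}(1-\cos\tau u)\dd u$ is at least $c\min(1,\tau^2)$, because it is continuous and positive for $\tau\neq0$, is of order $\tau^2$ near $0$, and tends to $u'-u_0$ at infinity. On the other hand, $1-\cos\tau u\leq2(1+u^2)\min(1,\tau^2)$. By (P1) and (P2), for $\alpha\geq0$ the right side of \eqref{eq:cos} is therefore at least
\[
\min(1,\tau^2)\big(c\,e^{-\alpha u'}-Ce^{-\alpha u_2}\big).
\]
So there is $\alpha_1>0$ such that $\mathcal{N}$ has no points with $\alpha>\alpha_1$.

Next, by (P2), $f(\zeta)=2\kappa/(\zeta+2)+\int_0^\infty e^{-\zeta u}\tilde\mu(u)\dd u$. Using $|1-e^{-\ii\tau u}|\leq2(1+u)\min(1,|\tau|)$, we get for $-2<\alpha<-1$
\[
|f(\zeta)-f(\alpha)|\geq\frac{2\kappa|\tau|}{(\alpha+2)(1+|\tau|)}-C\min(1,|\tau|)\geq\min(1,|\tau|)\Big(\frac{\kappa}{\alpha+2}-C\Big).
\]
So there is $\varepsilon\in(0,1)$ such that $\mathcal{N}$ has no points with $\alpha<-2+\varepsilon$.

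Finally, the functions $e^{-\alpha u}\mu(u)$ with $\alpha\in[-2+\varepsilon,\alpha_1]$ form a compact subset of $L^1$. By the Riemann--Lebesgue lemma, $f(\alpha+\ii\tau)\to0$ as $|\tau|\to\infty$, uniformly in these $\alpha$. By (P3), $f(\alpha)$ is bounded away from zero on this interval. Hence $|\tau|$ is bounded on $\mathcal{N}$.

\emph{Step 4: no accumulation points.} The set $\mathcal{N}'$ of accumulation points of $\mathcal{N}$ is a compact subset of $\Omega$ on which $f$ is real. Suppose that $\zeta_0\in\mathcal{N}'$. As $f$ is not constant, $f=f(\zeta_0)+\omega^n$ for some $n\geq1$ and some conformal coordinate $\omega$ centered at $\zeta_0$. Near $\zeta_0$, the set $\{\im f=0\}$, which contains $\mathcal{N}$, thus consists of $n$ regular analytic arcs that pass through $\zeta_0$ and are otherwise disjoint. If $\zeta_0$ is real, one of them is a segment of $\RR$. It contains no point of $\mathcal{N}$, and we discard it. In a small neighborhood of $\zeta_0$, the remaining arcs meet $\RR$ at most in $\zeta_0$.

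On each remaining arc, $f(\zeta)-f(\re\zeta)$ is a real-analytic function of the parameter. It either vanishes identically or has no zero near $\zeta_0$ other than $\zeta_0$. Near $\zeta_0$, the set $\mathcal{N}'$ is therefore the union of a non-empty subfamily of these arcs. We have $n=1$ except at the finitely many zeros of $f'$ in $\mathcal{N}'$. So $\mathcal{N}'$ is a finite planar graph in which every vertex has degree at least two, and it contains a Jordan curve. The interior of this curve lies in the half-plane $\Omega$. By the maximum principle, $\im f$ vanishes in that interior, so $f$ is constant. This contradiction shows that $\mathcal{N}'$ is empty, and $\mathcal{N}$ is finite by Step 3.
\end{proof}

We can now describe all attractors, without any assumption on the margins.

\begin{corollary}[All attractors of elliptical processes]\label{cor:all}
Let $\rho^*=\sup_{s\neq s'}\mathrm{Cov}^*(s,s')$. An elliptical process has an attractor if and only if one of the following holds:
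\begin{itemize}
\item[(a)] $\Fb\in\mathrm{RV}_\alpha$ for some $\alpha\in[0,\infty)$. The attractor is then $\mathbf{Z}_\alpha$.
\item[(b)] $\Fb(\lambda x)/\Fb(x)\to0$ as $x\uparrow x^*$ for every $\lambda>(2/(1+\rho^*))^{1/2}$. The attractor then has independent components.
\end{itemize}
Case (a) holds if and only if some set of $d\in\{2,3\}$ sites has an extremal coefficient smaller than $d$.
\end{corollary}

\begin{proof}
The last assertion follows from Lemma \ref{lem:direct} and Theorems \ref{thm:main} and \ref{thm:finite}. If an attractor exists and (a) fails, then all pairs have extremal coefficient $2$. Conversely, if all pairs have coefficient $2$, then Bonferroni's inequalities give \eqref{eq:attr} with $M_I(\mathbf{z})=\sum_jz_j^{-1}$. It remains to show that this property of pairs is equivalent to (b).

For a pair $I$, we have $w=1$ on $(u_0,\infty)$, so $(2-\theta_I(e^y))\Fb(e^y)=\int_{u_0}^\infty H(y+u)p(u)\dd u$. Split this integral at $v>u_0$. Here $p$ is decreasing, $\Fb(e^{y+v})\leq H(y+v)$ and $\Fb(e^y)\geq H(y+u_0)\int_0^{u_0}p$. Therefore
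\begin{equation}\label{eq:pair}
\frac{\Fb(e^vx)}{\Fb(x)}\int_{u_0}^vp\ \leq\ 2-\theta_I(x)\ \leq\ \frac{\Fb(e^vx)}{\Fb(x)}+\frac{\int_{u_0}^vp}{\int_0^{u_0}p}\,.
\end{equation}
The last term tends to $0$ as $v\downarrow u_0$. Hence $\theta_I(x)\to2$ if and only if $\Fb(\lambda x)/\Fb(x)\to0$ for all $\lambda>e^{u_0}=(2/(1+\rho_{12}))^{1/2}$. Requiring this for all pairs is condition (b).
\end{proof}

Our last theorem shows that no index can be removed from $\mathcal{E}(\Sigma)$ in Theorem \ref{thm:main}, and that exceptional indices exist.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $I$ have correlation matrix $\Sigma$, and let $\alpha\in\mathcal{E}(\Sigma)$. There is a random variable $T>0$, independent of $\mathbf{W}$, such that the elliptical process $\mathbf{X}=T\mathbf{W}$ satisfies $\theta_I(x)\to\Theta_\Sigma(\alpha)$, while $\Fb$ is not regularly varying and no pair of sites has an extremal coefficient.
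\item[(b)] For every sufficiently large $d$, there is a non-empty open set of $d\times d$ correlation matrices with $\mathcal{E}(\Sigma)\neq\emptyset$. It contains the matrix $\Sigma_d$ of two uncorrelated blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, with correlation $1/2$ inside each block.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $\zeta=\alpha+\ii\tau$ with $\tau\neq0$ and $\Theta_\Sigma(\zeta)=\Theta_\Sigma(\alpha)$. Let $T$ have density $c_0r^{-\alpha-1}(1+\cos(\tau\log r))$ on $(1,\infty)$. Then $\PP(T>r)=c_0\big(r^{-\alpha}/\alpha+\re(r^{-\zeta}/\zeta)\big)$ for $r\geq1$. If $\xi\geq0$ is independent of $T$ and has moments of all orders, then conditioning on $\xi$ gives
\[
\PP(T\xi>x)=c_0x^{-\alpha}\Big(\frac{\EE\xi^\alpha}{\alpha}+\re\frac{x^{-\ii\tau}\,\EE\xi^\zeta}{\zeta}\Big)+o(x^{-\alpha}),
\]
the error coming from the event $\{\xi>x\}$. For $\xi=W_1^+$, the bracket is a periodic function of $\log x$. It is non-constant because $m_\zeta\neq0$. It is bounded away from zero because $|m_\zeta|\leq m_\alpha$ and $|\zeta|>\alpha$. Hence $\Fb$ is not regularly varying. For $\xi=W_{\max}^+$, both moments are multiplied by the same real number $\Theta_\Sigma(\alpha)$, so $\theta_I(x)\to\Theta_\Sigma(\alpha)$.

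A pair cannot have an extremal coefficient below $2$, by Corollary \ref{cor:all}. It cannot have coefficient $2$ either, by the lower bound in \eqref{eq:pair}, because $x^\alpha\Fb(x)$ stays bounded away from $0$ and $\infty$.

(b) Let $N_1,N_2,N'_1,\dots,N'_d$ be independent standard normal variables. We realize $\Sigma_d$ by $W_j=(N_l+N'_j)/\sqrt2$ for $j$ in block $l$. With $L=(\log d)^{1/2}$,
\[
\xi_d:=W_{\max}-L=2^{-1/2}\max_{l=1,2}(N_l+\varepsilon_l),\qquad\varepsilon_l=\max_{j\text{ in block }l}N'_j-(2\log d)^{1/2}.
\]
It is classical that $\varepsilon_l\to0$ in probability as $d\to\infty$, and a union bound gives $\PP(\varepsilon_l>v)\leq e^{-v^2/2}$ for $v\geq0$. Thus $\xi_d\to\xi=\max(N_1,N_2)/\sqrt2$ in probability, and $\sup_d\EE e^{\beta\xi_d}<\infty$ for every $\beta>0$. For $\re z>0$ define
\[
\Psi_d(z)=\EE\big((1+\xi_d/L)^+\big)^{Lz},\qquad\Psi(z)=\EE e^{z\xi}=2e^{z^2/4}\Phi(z/2).
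\]
The last formula holds because $\xi$ is distributed as $(N_1+|N_2|)/2$. The integrand of $\Psi_d$ has modulus at most $e^{\xi_d\re z}$. By uniform integrability and Vitali's theorem, $\Psi_d\to\Psi$ locally uniformly on $\{\re z>0\}$.

We claim that $\Psi$ has a non-real zero in this half-plane. The function $\Phi$ is entire of order two. If it had no zeros, it would be the exponential of a real polynomial by Hadamard's theorem. This is impossible, since $\Phi$ is non-constant and tends to $1$ along the positive real axis. No zero of $\Phi$ is real. For $a\geq0$ and real $\sigma\neq0$, the point $z=-a+\ii\sigma$ satisfies
\[
\im\big(e^{z^2/2}\Phi(z)\big)=\int_0^\infty e^{-av}\varphi(v)\sin(\sigma v)\dd v\neq0,
\]
because $e^{-av}\varphi(v)$ is strictly decreasing. This proves the claim.

Choose a closed disc $B\subset\{\re z>0,\ \im z\neq0\}$ centered at a zero of $\Psi$, with no zero on its boundary. For $z\in B$ put $\zeta=Lz$, $\alpha=L\re z$ and
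\[
\Delta_d(z)=L^{-\zeta}m_\zeta\big(\Theta_{\Sigma_d}(\zeta)-\Theta_{\Sigma_d}(\alpha)\big)=\Psi_d(z)-L^{\alpha-\zeta}\,\frac{m_\zeta}{m_\alpha}\,\Psi_d(\re z).
\]
Here $|L^{\alpha-\zeta}|=1$, and the product formula for the Gamma function gives
\[
\Big|\frac{m_\zeta}{m_\alpha}\Big|^2=\prod_{n\geq0}\Big(1+\frac{L^2(\im z)^2}{(L\re z+1+2n)^2}\Big)^{-1}.
\]
Uniformly on $B$, each factor with $n\leq L$ is at most $(1+c)^{-1}$. So the product tends to $0$, and $\Delta_d\to\Psi$ uniformly on $B$. For large $d$, the image of $\partial B$ under $\Delta_d$ then has the same non-zero winding number about $0$ as its image under $\Psi$. Hence the continuous function $\Delta_d$ has a zero $z\in B$, and $L\re z\in\mathcal{E}(\Sigma_d)$. Since $\Theta_\Sigma(\zeta)$ is jointly continuous in $(\Sigma,\zeta)$, the winding number does not change when $\Sigma_d$ is replaced by a nearby correlation matrix.
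\end{proof}

\section{Discussion}

Together, the three theorems show that a value $\theta\in[\Theta_\Sigma(0),d)$ of the extremal coefficient forces an extremal $t$ attractor if and only if it lies outside the finite set $\Theta_\Sigma(\mathcal{E}(\Sigma))$, and that smaller values cannot occur. Even an exceptional value determines the order of decay of the tail, by Theorem \ref{thm:main}(a). Theorem 3.1 of \cite{opitz2013} is contained in these results. Each of its two conditions yields a pair with extremal coefficient below $2$, and each excludes $\alpha=0$, because a slowly varying tail belongs to no univariate MDA.

The boundary member of the family \eqref{eq:Z} is $Z_0(s)=2\max\{V_i:W^{(i)}(s)>0\}$. It depends on the Gaussian fields only through their signs, and its pairwise extremal coefficient is $1+\pi^{-1}\arccos\rho_{12}$. For uncorrelated sites this equals $1.5$, the value that \cite{opitz2013} obtains as a limit for vanishing degrees of freedom. By Corollary \ref{cor:all}, the attractor $\mathbf{Z}_0$ occurs exactly for slowly varying tails. The tail dependence coefficient for a slowly varying radius and positive angular variables appears in Proposition 1 of \cite{engelke2019}.

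The proof of Theorem \ref{thm:sharp}(b) is asymptotic. It does not give the smallest dimension in which an exceptional index exists, and we know only that this dimension is at least four. We also have no bound on the cardinality of $\mathcal{E}(\Sigma)$ in terms of $d$. For a given configuration of sites, \eqref{eq:cos} shows that $\mathcal{E}(\Sigma)$ is empty whenever the density $g$ obtained from the recursion \eqref{eq:rec} is non-negative.

\end{document}
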